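\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CG}{\mathrm{CG}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Where the Hermite and Conditional Gaussian Equivalences End for\\
Two-Layer Networks after One Gradient Step on Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-layer networks trained by one gradient step on a mixture of spiked Gaussians in dimension $n$. The learning rate $\eta$ and the input covariance $\Sigma$ satisfy $\eta\|\Sigma\|\asymp n^\beta$. Demir and Do\u{g}an (2025) give two surrogates for such a network: a conditionally Gaussian model for $\beta\le1$ and a truncated Hermite model for $\beta<1$. They report that a finite degree seems to suffice near $\beta=1$, and they leave $\beta\in(1,2]$ open. We determine how far each range can be extended. For the conditionally Gaussian model the threshold is $\beta=3/2$. Below it, training and generalization errors agree for every bounded smooth activation. For every $\beta\in[3/2,2)$ we construct an example in which both errors disagree. This threshold is caused by the mixture: for a single Gaussian the equivalence holds for all $\beta<2$. The Hermite model already fails at $\beta=1$, whether its degree is fixed or grows with $n$. On a $\tanh$ regression task with label noise $\varsigma$, the network has error $O(\varsigma^2)$. The Hermite model of any degree has error at least of order $\exp(-C\sqrt{\log(1/\varsigma)})$, and its error grows exponentially with the degree.
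\end{abstract}

\section{Introduction}

One large gradient step on the first layer, followed by ridge regression on the second, is among the few models of feature learning whose errors can be described exactly \citep{ba2022,damian2022}. The description usually replaces the learned features by a simpler surrogate. It is therefore important to know when a surrogate stops being valid.

\citet{demir2025} developed this approach for mixtures of spiked Gaussians. They organize their results by a strength parameter $\beta$, defined by $\eta\|\Sigma\|\asymp n^\beta$. Their Theorem~3, stated for $\beta\le1$, replaces the features by a vector that is Gaussian given the mixture component and a few coordinates of the input. Their Theorem~4, stated for $\beta<1$, replaces the activation by a truncated Hermite series plus noise.

Their experiments point beyond both ranges. The Fashion-MNIST simulations are run at $\beta=1$, where a low-degree Hermite model tracks the network closely. The network then improves further as $\beta$ approaches $2$, and the authors ask for an extension to $\beta\in(1,2]$.

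This paper shows which of these extensions are possible.
\begin{itemize}[leftmargin=*]
\item The conditional Gaussian equivalence holds for all $\beta<3/2$ when the activation is bounded (Theorem~\ref{thm:pos}). The generalization error needs no differentiability assumption on a limiting objective.
\item The exponent $3/2$ is optimal (Theorem~\ref{thm:neg}). For every $\beta\in[3/2,2)$ there is a three-component mixture on which the surrogate underestimates the training error and overestimates the generalization error. No such example exists when the components share their spikes.
\item The Hermite equivalence cannot be extended to $\beta=1$ by any choice of degree (Theorem~\ref{thm:hermite}). The ratio of the two generalization errors can be made arbitrarily large by one task that works for every degree.
\end{itemize}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for coordinate vectors, and $Z$ for a standard normal variable. The constant $C$ and the small exponent $\tau>0$ do not depend on $n$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\epsilon a$ w.o.p.\ for every $\epsilon>0$, uniformly over neurons and samples.

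\section{Setting}

We use the model of \citet{demir2025}, with input dimension $n$, width $k$ and $m$ samples per batch.

\paragraph{Data model}
A component $c$ is drawn from a fixed finite set with fixed positive weights. Then
\[
x\mid c\sim\Normal(0,\Sigma_c),\qquad
\Sigma_c=I_n+\sum_{j=1}^{d_c}\theta_{c,j}\gamma_{c,j}\gamma_{c,j}^T,\qquad
y=\sigma_*(\xi^Tx,c).
\]
The orthonormal vectors $\gamma_{c,j}$ are the \emph{spikes} of component $c$, and $\theta_{c,j}>0$. We put $\Sigma=\Cov(x)$ and $\theta=\max_c\|\Sigma_c\|\asymp\|\Sigma\|$.

\paragraph{Training procedure}
The initial network is $N_0(x)=k^{-1}\bar w^T\sigma(Fx)$. Here $\bar w\sim\Normal(0,I_k)$, and $F$ has independent rows $f_i\sim\Normal(0,I_n/\Tr\Sigma)$. One gradient step on a batch $(\tilde x_\mu,\tilde y_\mu)_{\mu\le m}$ gives the matrix $\hat F$ with rows
\begin{equation}\label{eq:step}
\hat f_i=f_i+\frac{\eta\bar w_i}{k}(q_i-p_i),
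\end{equation}
where
\[
q_i=\frac1m\sum_\mu\tilde y_\mu\sigma'(f_i^T\tilde x_\mu)\tilde x_\mu,\qquad
p_i=\frac1m\sum_\mu N_0(\tilde x_\mu)\sigma'(f_i^T\tilde x_\mu)\tilde x_\mu .
\]
We call $F$, $\bar w$ and this batch the \emph{first stage}. The features are $\varphi=k^{-1/2}\sigma(\hat Fx)$. The second layer $\hat w$ is fitted by ridge regression on a fresh batch.

\paragraph{Performance metrics}
The training and generalization errors are
\[
\T=\min_w\Big\{\frac1{2m}\sum_{\mu=1}^m(y_\mu-w^T\varphi_\mu)^2+\frac\lambda2\|w\|^2\Big\},\qquad
\G=\frac12\E_{(x,y)}(y-\hat w^T\varphi)^2 ,
\]
where $\hat w$ attains the minimum. We write $\Lambda=m\lambda$.

\paragraph{The two surrogates}
Let $v=m^{-1}\sum_\mu\tilde y_\mu\tilde x_\mu$. Let $P_c$ be the projection onto the orthogonal complement of $v,\gamma_{c,1},\dots,\gamma_{c,d_c}$, and put $\omega=(c,(I-P_c)x)$. This is the variable $(c,\kappa_c)$ of \citet{demir2025} in other coordinates. The \emph{conditionally Gaussian model} keeps the labels and replaces $\varphi$ by
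\[
\hat\varphi=\E[\varphi\mid\omega]+\Psi P_cx+\big(\Cov(\varphi\mid\omega)-\Psi\Psi^T\big)^{1/2}g,\qquad
\Psi=\E[\varphi(P_cx)^T\mid\omega].
\]
Here $g\sim\Normal(0,I_k)$ is independent and the first stage is held fixed. The errors of this model are $\T_\CG$ and $\G_\CG$.

Let $b^2=n/\Tr\Sigma$ and $h_j=\E[H_j(Z)\sigma(bZ)]$, where $H_j$ is the probabilists' Hermite polynomial. The \emph{Hermite model} of order $l$ keeps $\hat F$ and uses the features
\[
\varphi^{(l)}=k^{-1/2}\big(\sigma_l(\hat Fx)+h_l^*g\big),\qquad
\sigma_l(t)=\sum_{j<l}\frac{h_j}{j!}H_j(t/b),\qquad (h_l^*)^2=\sum_{j\ge l}\frac{h_j^2}{j!}.
\]
Its generalization error is $\G_l$. We call a surrogate \emph{equivalent} to the network if the differences of their errors tend to zero in probability.

\section{Related Work}

\paragraph{Feature learning ---}
For isotropic inputs, \citet{ba2022} showed that the gradient is nearly rank one, and \citet{moniri2024} obtained polynomial features for $\beta<1$. \citet{dandi2024} introduced conditional Gaussian equivalence at $\beta=1$, and \citet{cui2024} used it to compute errors. For spiked inputs, \citet{ba2023} studied which targets can be learned, and \citet{sonthalia2025} found a second low-rank term in the gradient, aligned with the data spike. That term drives our example. We compute it by Gaussian integration by parts, as in \citet{damian2022}. \citet{young2026a} expand the trained features for spiked inputs at a fixed truncation degree, in a subcritical range that corresponds to $\beta<1$. Our results concern $\beta\ge1$, and they allow the degree to grow.

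\paragraph{Universality ---}
Our positive result uses Lindeberg swapping and reads the generalization error from a perturbed objective, following \citet{hu2023}. For the square loss, a swap needs only matching second moments and concentration of quadratic forms. This idea appears in \citet{elkaroui2011} and in the comparison theorem of \citet{young2026b}. The latter assumes bounded moments in every direction. In our setting the conditional mean of $\sigma(\hat Fx)$ can have norm of order $\sqrt k$, and its conditional covariance can have polynomially large eigenvalues.

\paragraph{Failures of universality ---}
It is known that Gaussian predictions can fail when the norm of the covariates does not concentrate \citep{elkaroui2009,han2023}, and for heterogeneous mixtures \citep{pesce2023}. Theorem~\ref{thm:neg} rests on the same mechanism. What we add is that the gradient step produces it from Gaussian components of equal trace, that it survives the conditioning on $\omega$, and that it first becomes possible at $\beta=3/2$. \citet{wen2025} found a different failure, for untrained features under quadratic scaling, which disappears when the training and test losses are both quadratic.

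\section{Assumptions}

\begin{enumerate}[label=(A.\arabic*)]
\item $m,n,k\to\infty$, and $m/n$ and $k/n$ have positive finite limits.
\item $\eta\asymp n^r$ and $\|\Sigma\|\asymp n^s$ with $r,s\in[0,1]$. Thus $\beta=r+s$.
\item The ranks $d_c$ are fixed, and $\Tr\Sigma_c$ does not depend on $c$.
\item $\sigma_*$ is a fixed Lipschitz function, and $\|\xi\|\asymp\|\Sigma\|^{-1/2}$.
\item $\sigma$ is twice continuously differentiable, and $\sigma,\sigma',\sigma''$ are bounded.
\item $\Lambda=m\lambda$ is bounded below by a positive constant.
\end{enumerate}

\paragraph{Discussion of Assumptions}
Assumptions (A.1), (A.3) and (A.4) are those of \citet{demir2025}. In their notation $r=\alpha\beta$ and $s=(1-\alpha)\beta$. They treat the triangle $r+s\le1$, and (A.2) enlarges it to the square whose far corner is the scaling $\eta\asymp\|\Sigma\|\asymp n$ that they propose. Assumption (A.5) adds boundedness of $\sigma$. This narrows the positive result, but all our counterexamples satisfy it.

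The counterexamples keep $\Lambda$ fixed. At this scale the penalty is comparable to the bulk eigenvalues of the feature Gram matrix. It is also the scale of the simulations in their Figures~1 and~2, where $m\lambda=0.1$. The positive result covers every larger penalty as well, including fixed $\lambda>0$.

\section{Main Results}

The conditionally Gaussian model averages over $P_cx$. We first bound how strongly this part of the input can move the features.

\begin{lemma}[Size of the unconditioned part]\label{lem:grad}
Assume (A.1)--(A.5). Let $\vartheta=1$ if $P_c$ annihilates the spikes of all components, and $\vartheta=\theta$ otherwise. Let $e$ be a unit vector in the range of $P_c$ that depends only on the first batch. Then
\[
\frac{\|\hat FP_c\|}{\sqrt k}+\|\hat Fe\|_\infty\prec\frac1{\sqrt n}+\frac{\eta\sqrt{\theta\vartheta}}{n^{3/2}} .
\]
\end{lemma}
\begin{proof}Appendix~\ref{app:grad}.\end{proof}

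For a general mixture the last term is of order $n^{\beta-3/2}$. The equivalence holds as long as this term is small, however large the conditioned part of $\hat Fx$ may be.

\begin{theorem}[Conditional Gaussian equivalence below $3/2$]\label{thm:pos}
Assume (A.1)--(A.6), and suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\beta<3/2$;
\item $\beta<2$, and the spikes of every component span the same subspace.
\end{enumerate}
Then there is $\tau>0$ such that $|\T-\T_\CG|+|\G-\G_\CG|\le n^{-\tau}$ with probability tending to one.
\end{theorem}
\begin{proof}Appendix~\ref{app:pos}.\end{proof}

To show that (i) is optimal, let $c$ take the values $0,1,-1$ with probabilities $\rho,\frac{1-\rho}2,\frac{1-\rho}2$, and set
\begin{equation}\label{eq:mix}
\Sigma_0=I+(\theta-1)e_1e_1^T,\qquad
\Sigma_{\pm1}=I+(\theta-1)e_2e_2^T,\qquad
y=\mathbf 1\{c=0\}+\varsigma c,\qquad \theta=n^s .
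\end{equation}
This is a classification problem with label noise $\pm\varsigma$ on one class. It satisfies (A.3), and it satisfies (A.4) for any $\xi$ of the required norm.

\begin{theorem}[Failure from $3/2$ on]\label{thm:neg}
Let $r,s<1$ and $\beta=r+s\ge3/2$. Choose $\sigma$ as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\beta=3/2$, let $\sigma$ be any activation satisfying (A.5) with $\sigma(t)=\sigma_\pm+O(1/|t|)$ as $t\to\pm\infty$, $\E\sigma(Z)\ne(\sigma_++\sigma_-)/2$ and $\E\sigma''(Z)\neq0$. An example is $\sigma(t)=\tanh(t+1)$.
\item If $\beta>3/2$, let $\sigma$ be the activation constructed in Appendix~\ref{app:act}. It is bounded with bounded derivatives of all orders, and it does not depend on $r$, $s$ or $n$.
\end{enumerate}
Then there are constants $\rho,\psi,\varsigma>0$ and learning rates $\eta\asymp n^r$ with the following property. For the mixture \eqref{eq:mix}, with $m=k=\lfloor\psi n\rfloor$ and any sufficiently large fixed $\Lambda$,
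\[
\liminf_{n\to\infty}\E[\T-\T_\CG]>0,\qquad \liminf_{n\to\infty}\E[\G_\CG-\G]>0 .
\]
Neither difference tends to zero in probability.
\end{theorem}
\begin{proof}Appendix~\ref{app:neg}.\end{proof}

The reason is that one component teaches the network a direction on which another component does not condition. The samples with $c=0$ give each neuron a weight of order $n^{\beta-3/2}$ on $e_1$. For $c=\pm1$, the coordinate $x_1$ has variance one and is almost independent of $\omega$. Once $\beta\ge3/2$, this single coordinate decides how many neurons are responsive. It therefore changes, from sample to sample, the amount of feature noise that acts as an implicit ridge. The surrogate uses the average amount.

We now turn to the Hermite model. Let $c=\pm1$ with equal probabilities, and set
\begin{equation}\label{eq:reg}
\Sigma_{\pm1}=I+(\theta-1)e_1e_1^T,\qquad y=\tanh(x_1/\sqrt\theta)+\varsigma c,\qquad \theta=n^s,\quad\eta=n^{1-s}.
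\end{equation}
Here $\beta=1$. The case $s=1$ is the scaling of the Fashion-MNIST experiments of \citet{demir2025}.

\begin{theorem}[No Hermite model at $\beta=1$]\label{thm:hermite}
Assume (A.1), let $\sigma=\tanh$, and fix $s\in(0,1]$ and $\Lambda>0$. There are $c_0,C,C'>0$ such that the following holds for the task \eqref{eq:reg} with any fixed $\varsigma\in(0,1/2]$.
\begin{enumerate}[label=(\roman*)]
\item The network satisfies $\limsup_n\E\G\le\frac12(1+1/\Lambda)^2\varsigma^2$.
\item There is $n_0$ such that, for every $n\ge n_0$ and every $l\ge1$, with probability at least $0.9$,
\[
\G_l\ \ge\ c_0\max\big\{e^{-C\sqrt l},\ \varsigma^2e^{c_0l}\big\}\ \ge\ c_0\,e^{-C'\sqrt{\log(1/\varsigma)}} .
\]
\end{enumerate}
In particular, for small $\varsigma$ no sequence of orders $l_n$ makes the Hermite model equivalent to the network.
\end{theorem}
\begin{proof}Appendix~\ref{app:hermite}.\end{proof}

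The term $e^{-C\sqrt l}$ is an approximation error, and one might expect to remove it by raising $l$. The second term rules this out. At $\beta=1$ most preactivations have variance above $b^2$ by a constant factor, so the truncated series has exponentially large second moment. This mass lies on inputs that a typical training sample does not reach. Ridge regression uses these neurons to fit the label noise, and the cost appears at test time.

\section{Discussion}

\paragraph{Repairing the Gaussian model ---}
The proofs of Lemma~\ref{lem:grad} and Theorem~\ref{thm:pos} apply unchanged if $P_c$ is redefined to remove $v$ and the spikes of \emph{all} components. Then $\vartheta=1$, and the equivalence holds for every mixture and every $\beta<2$. Thus $3/2$ is the point at which conditioning on a sample's own spikes stops being enough.

\paragraph{Agreement in simulations ---}
Theorem~\ref{thm:hermite} does not contradict the close agreement observed with $l=5$. A low-degree truncation can be a good approximation when the network's own error is large. The theorem shows that such agreement cannot in general be made exact by increasing $l$ or $n$.

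\paragraph{What is not covered ---}
The exponent $3/2$ is sharp over the class (A.5), and we do not claim that it is sharp for each activation. For $\beta>3/2$ our example uses a purpose-built activation. We do not treat unbounded activations or the corner $\beta=2$. Theorem~\ref{thm:hermite} omits the endpoint $s=0$.

\section{Conclusion}

The two surrogates have different ranges of validity. The Hermite model fails at $\beta=1$ for every degree, because its approximation error decays more slowly than its variance grows. The conditionally Gaussian model remains valid for bounded activations up to $\beta=3/2$. From there on, a direction learned from one mixture component can change the errors on another.

\begin{thebibliography}{99}\small
\bibitem[Ba et~al.(2022)]{ba2022} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. \emph{NeurIPS}, 2022.
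\bibitem[Ba et~al.(2023)]{ba2023} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang and D.~Wu. Learning in the presence of low-dimensional structure: A spiked random matrix perspective. \emph{NeurIPS}, 2023.
\bibitem[Cui et~al.(2024)]{cui2024} H.~Cui, L.~Pesce, Y.~Dandi, F.~Krzakala, Y.~M. Lu, L.~Zdeborov\'a and B.~Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
\bibitem[Damian et~al.(2022)]{damian2022} A.~Damian, J.~D. Lee and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.
\bibitem[Dandi et~al.(2024)]{dandi2024} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce and L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.
\bibitem[Demir and Do\u{g}an(2025)]{demir2025} S.~Demir and Z.~Do\u{g}an. Asymptotic analysis of two-layer neural networks after one gradient step under Gaussian mixtures data with structure. \emph{ICLR}, 2025. arXiv:2503.00856.
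\bibitem[El~Karoui(2009)]{elkaroui2009} N.~El~Karoui. Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem[El~Karoui and K\"osters(2011)]{elkaroui2011} N.~El~Karoui and H.~K\"osters. Geometric sensitivity of random matrix results: Consequences for shrinkage estimators of covariance and related statistical methods. Preprint, 2011.
\bibitem[Han and Shen(2023)]{han2023} Q.~Han and Y.~Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.
\bibitem[Hu and Lu(2023)]{hu2023} H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem[Janson(1997)]{janson1997} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Moniri et~al.(2024)]{moniri2024} B.~Moniri, D.~Lee, H.~Hassani and E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891.
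\bibitem[Mourtada and Rosasco(2022)]{mourtada2022} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem[Pesce et~al.(2023)]{pesce2023} L.~Pesce, F.~Krzakala, B.~Loureiro and L.~Stephan. Are Gaussian data all you need? Extents and limits of universality in high-dimensional generalized linear estimation. arXiv:2302.08923.
\bibitem[Sonthalia et~al.(2025)]{sonthalia2025} R.~Sonthalia, M.~Murray and G.~Mont\'ufar. Low rank gradients and where to find them. arXiv:2510.01303.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wen et~al.(2025)]{wen2025} G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan and T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
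\bibitem[Young et~al.(2026a)]{young2026a} E.~Young, G.~Mont\'ufar and R.~Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423.
\bibitem[Young et~al.(2026b)]{young2026b} E.~Young, G.~Mont\'ufar and R.~Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118.
\end{thebibliography}

\appendix

\section{Standard Tools}

The proofs use no result of \citet{demir2025}. They use the following facts \citep{vershynin2018,tropp2012,janson1997}.
\begin{enumerate}[label=(T\arabic*)]
\item An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. The Poincar\'e inequality $\Var h\le\E\|\nabla h\|^2$ holds. For standard Gaussian $z$,
\[
|\Cov(\sigma(a+f^Tz),\sigma(a'+f'^Tz))|\le\|\sigma'\|_\infty^2|f^Tf'| .
\]
\item A matrix with $O(n)$ independent centered $L$-sub-Gaussian rows of dimension $O(n)$ has norm at most $CL\sqrt n$ w.o.p.
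\item Let $X_\mu$ be independent centered symmetric $k\times k$ matrices with $\|X_\mu\|\le L$ and $\|\sum\E X_\mu^2\|\le L$. Then $\|\sum X_\mu\|\le1/4$ with probability at least $1-2ke^{-1/(CL)}$.
\item A polynomial $h$ of degree at most $l$ satisfies $\|h\|_{L^q}\le(q-1)^{l/2}\|h\|_{L^2}$ under a Gaussian measure, for $q\ge2$.
\end{enumerate}
All variables to which we apply $\prec$ have polynomially bounded moments. Events that fail w.o.p.\ may therefore be ignored inside expectations.

We also use the classical leave-one-out argument; see \citet{mourtada2022} for bounds of this type.

\begin{lemma}\label{lem:loo}
Let $(\varphi_\mu,y_\mu)$ be i.i.d.\ with bounded labels. Let $K$ be the Gram matrix of the features and $\Gamma=(I+K/\Lambda)^{-1}$. Then $\Gamma_{\mu\mu}^{-1}\le1+\|\varphi_\mu\|^2/\Lambda$, and
\begin{equation}\label{eq:loo}
2\T=\frac{y^T\Gamma y}{m}\quad(m\text{ samples}),\qquad
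2\E\G=\E\Big[\frac{(\Gamma y)_\mu^2}{\Gamma_{\mu\mu}^2}\Big]\quad(m+1\text{ samples}).
\end{equation}
Let $\mathcal A=\inf_w\{\E(y-w^T\varphi)^2+\lambda\|w\|^2\}$. Then $2\E\T\le\mathcal A$. If $\|\varphi\|\le1$, then $2\E\G\le(1+1/\Lambda)^2\mathcal A$. If $\|\varphi\|$ is $C$-sub-Gaussian, then $\E\G\le n^\epsilon\mathcal A+n^{-1}$ for every $\epsilon>0$ and large $n$.
\end{lemma}
\begin{proof}
The residual vector of ridge regression is $\Gamma y$, and $\min_w\{\sum_\mu(y_\mu-w^T\varphi_\mu)^2+\Lambda\|w\|^2\}=y^T\Gamma y$. By the Schur complement formula, the residual at sample $\mu$ of the fit to the other samples is $(\Gamma y)_\mu/\Gamma_{\mu\mu}$, and $\Gamma_{\mu\mu}^{-1}\le1+K_{\mu\mu}/\Lambda$. Evaluating the objective at a fixed $w$ gives $2\E\T\le\mathcal A$. Since $\|\Gamma y\|^2\le y^T\Gamma y$, it also gives $\E(\Gamma y)_\mu^2\le\mathcal A$ by exchangeability. The bounds on $\E\G$ follow.
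\end{proof}

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Let $\tilde X$ have rows $\tilde x_\mu$. We have $\|\tilde X\|\prec\sqrt{n\theta}$, $\tilde y_\mu\prec1$ and $\Tr\Sigma\asymp n$. Given $F$ and $\tilde X$, the variable $N_0(\tilde x_\mu)$ is centered Gaussian with variance at most $C/k$, so $N_0(\tilde x_\mu)\prec n^{-1/2}$. Hence any projection $P$ with $\|\tilde XP\|\prec\sqrt{n\vartheta}$ satisfies
\begin{equation}\label{eq:crude}
\|Pq_i\|\prec\sqrt\vartheta,\qquad \|Pp_i\|\prec\sqrt{\vartheta/n}.
\end{equation}
We may always take $\vartheta=\theta$, and we may take $\vartheta=1$ if $P$ annihilates all spikes.

Let $P=P_c$ and condition on the first batch. The vectors $Pq_i$ are then i.i.d. The Jacobian of $f_i\mapsto Pq_i$ is
\[
m^{-1}P\tilde X^T\diag\big(\tilde y_\mu\sigma''(f_i^T\tilde x_\mu)\big)\tilde X ,
\]
which has norm $O_\prec(\sqrt{\theta\vartheta})$ uniformly in $f_i$. By (T1), the centered vector $Pq_i-\E_{f_i}Pq_i$ is sub-Gaussian with constant $O_\prec(\sqrt{\theta\vartheta/n})$.

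For the mean, put $t_\mu^2=\|\tilde x_\mu\|^2/\Tr\Sigma$. By (A.3) and $1\le\theta\le Cn$, we have $t_\mu=1+O_\prec(\sqrt{\theta/n})$. Since $Pv=0$,
\[
\E_{f_i}Pq_i=\frac1m\sum_\mu\tilde y_\mu\big(\E\sigma'(t_\mu Z)-\E\sigma'(Z)\big)P\tilde x_\mu ,
\]
and this vector has norm $O_\prec(\sqrt{\theta\vartheta/n})$.

With \eqref{eq:crude} we obtain $e^T(q_i-p_i)\prec\sqrt{\theta\vartheta/n}$. The matrix with rows $P(q_i-p_i)$ has norm $O_\prec(\sqrt{\theta\vartheta})$: use (T2) for the centered part, and the Frobenius norm for the mean and for the $Pp_i$. Finally $\|F\|\prec1$ and $\bar w_i\prec1$, and $f_i^Te\prec n^{-1/2}$ because $e$ is independent of $F$. Substituting in \eqref{eq:step} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Condition on a first stage for which the bounds of Lemma~\ref{lem:grad} hold. In case (i) we have $\eta\theta\asymp n^\beta$, and in case (ii) we have $\vartheta=1$ and $r+s/2<3/2$. In both cases
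\[
\ell:=\|\sigma'\|_\infty\max_c\|\hat FP_c\|/\sqrt k\le n^{-\tau}.
\]
Given $\omega$, the triple $(\varphi,\hat\varphi,y)$ is a function of a standard Gaussian vector. The label is $C$-Lipschitz and $\varphi$ is $\ell$-Lipschitz. The map $\hat\varphi$ is affine, and it is $\ell$-Lipschitz because $\Cov(\varphi\mid\omega)\preceq\ell^2I$ by (T1). The two feature vectors have the same conditional first and second moments. Since $\|\varphi\|\le C$, (T1) gives $\|\hat\varphi\|\le C+1$ w.o.p. Put
\[
S=\E\varphi\varphi^T=\E\hat\varphi\hat\varphi^T,\qquad \|a\|_S^2=a^TSa+\|a\|^2/m,\qquad R(a)=\E(y-a^T\varphi)^2 .
\]

\paragraph{Step 1: correlations with the label}
We claim that, for some $\chi\le n^{-\tau}$ and all $a\in\R^k$,
\begin{equation}\label{eq:mismatch}
\E\big|\E[y\,a^T(\varphi-\hat\varphi)\mid\omega]\big|\le\chi\|a\|_S .
\end{equation}
If $P_c\xi=0$, the conditional expectation vanishes. Otherwise let $e=P_c\xi/\|P_c\xi\|$ and $u=e^Tx$. Given $\omega$, the label is a $C\|\xi\|$-Lipschitz function of $u\sim\Normal(0,1)$. Let $y^\perp$ be $y$ minus its conditional projection on $1$ and $u$. The vector $\varphi-\hat\varphi$ is conditionally orthogonal to $1$ and $u$, and $\hat\varphi$ is conditionally orthogonal to $y^\perp$. So the conditional expectation in \eqref{eq:mismatch} equals $\E[y^\perp a^T\varphi\mid\omega]$.

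If $s>0$, Cauchy--Schwarz gives \eqref{eq:mismatch} with $\chi=C\|\xi\|\asymp n^{-s/2}$. If $s=0$, expand $\sigma(\hat f_i^Tx)$ to first order in $u$. Only the remainder correlates with $y^\perp$, so
\[
|\E[y^\perp\sigma(\hat f_i^Tx)\mid\omega]|\le C(\hat f_i^Te)^2 .
\]
This gives \eqref{eq:mismatch} with $\chi=C\sqrt m\max_c\|\hat Fe\|_\infty^2$, which is $O_\prec(n^{-1/2})$ by Lemma~\ref{lem:grad}.

\paragraph{Step 2: an a priori bound}
For $t\in[0,1]$ let
\[
\mathcal L_t=\min_w\Big\{\frac1m\sum_\mu(y_\mu-w^T\varphi_\mu)^2+\lambda\|w\|^2+tR(w)\Big\}.
\]
Define $\hat{\mathcal L}_t$ in the same way, with $\hat\varphi_\mu$ in the sum and the same function $R$. We also consider hybrid problems, in which each sample uses one of the two feature maps and one sample may be omitted. Let $\hat S=m^{-1}\sum_\mu\varphi_\mu\varphi_\mu^T$ for such a problem.

Fix $\epsilon>0$ and put $A=mS+n^\epsilon I$. Apply (T3) to the centered versions of $A^{-1/2}\varphi_\mu\varphi_\mu^TA^{-1/2}$, truncated at $\|\varphi_\mu\|\le C+1$, with $L=Cn^{-\epsilon}$. This gives $m\hat S\succeq mS-A/2$ w.o.p., that is, $S\preceq2\hat S+n^\epsilon I/m$. By (A.6),
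\begin{equation}\label{eq:iso}
\sup_{a\ne0}\frac{\|a\|_S^2}{a^T(\hat S+\lambda I)a}\prec1 .
\end{equation}
Comparing the minimizer $w$ of a hybrid problem with $0$ gives $w^T(\hat S+\lambda I)w\prec1$. Therefore $\|w\|_S\prec1$.

\paragraph{Step 3: swapping}
Omit sample $\mu$ from a hybrid problem. Let $w$ be the resulting minimizer and $Q=(m\hat S+\Lambda I+tmS)^{-1}$, so that $\|Q\|\le C$. Inserting a sample $(\varphi,y)$ raises the minimum by exactly
\[
\frac1m\,\frac{(y-w^T\varphi)^2}{1+\varphi^TQ\varphi}.
\]
Condition on the other samples and on $\omega_\mu$. The forms $\varphi^TQ\varphi$ and $\hat\varphi^TQ\hat\varphi$ have the same conditional mean. Each is within $O_\prec(\ell)$ of that mean, by (T1) applied to $\|Q^{1/2}\varphi\|$ and $\|Q^{1/2}\hat\varphi\|$. Given the other samples, each numerator has mean at most $C+2\|w\|_S^2$. The conditional means of the two numerators differ by $2\E[y\,w^T(\varphi-\hat\varphi)\mid\omega_\mu]$, which is controlled by \eqref{eq:mismatch}.

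Put $\varpi=\ell+\chi+n^{-1/2}$. Summing over the $m$ swaps gives, for every $\epsilon>0$ and large $n$,
\[
\E\big|\E[\mathcal L_t-\hat{\mathcal L}_t\mid\omega_1,\dots,\omega_m]\big|\le n^\epsilon\varpi .
\]
Now let $w$ be the minimizer for $\mathcal L_t$. The gradient of $\mathcal L_t$ in the Gaussian vector of sample $\mu$ has norm at most $\frac2m|y_\mu-w^T\varphi_\mu|(C+\ell\|w\|)$. The squared norm of the full gradient is therefore $O_\prec(m^{-1}+\ell^2)$. The same holds for $\hat{\mathcal L}_t$. The Poincar\'e inequality, applied conditionally on $\omega_1,\dots,\omega_m$, yields
\begin{equation}\label{eq:swap}
\E|\mathcal L_t-\hat{\mathcal L}_t|\le n^\epsilon\varpi\qquad\text{uniformly in }t\in[0,1].
\end{equation}
At $t=0$ this is the claim for the training error.

\paragraph{Step 4: the generalization error}
Let $w_t$ attain $\mathcal L_t$, and put $d=w_t-w_0$. The optimality of $w_0$ and $w_t$ gives
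\[
R(w_t)\le\frac{\mathcal L_t-\mathcal L_0}t\le R(w_0),\qquad
d^T(\hat S+\lambda I)d\le t\big(R(w_0)-R(w_t)\big).
\]
By Step 2, $R(w_0)-R(w_t)\prec\|d\|_S$. Then \eqref{eq:iso} gives $\|d\|_S\prec t$, and hence
\[
2\G=R(w_0)=(\mathcal L_t-\mathcal L_0)/t+O_\prec(t).
\]
The same argument and \eqref{eq:mismatch} give $2\G_\CG=(\hat{\mathcal L}_t-\hat{\mathcal L}_0)/t+O_\prec(t+\chi)$. Taking $t=\sqrt\varpi$ and using \eqref{eq:swap}, we get $\E|\G-\G_\CG|\le n^\epsilon\sqrt\varpi$. Markov's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Note that $1/2<r,s<1$. We show that both models learn the class indicator exactly and then compare how they fit the label noise.

\subsection{The activations}\label{app:act}

Put $\bar\sigma(t)=\E\sigma(t+Z)$ and $V(t)=\Var\sigma(t+Z)$. Let $W$ be a product of two independent standard normals, and let $u,u'$ be further independent standard normals. For a bounded function $V_0$ define
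\[
Y_0(u)=\E_WV_0(Wu),\qquad X_0(u)=\E_{W,u'}[V_0(Wu)V_0(Wu')].
\]
We will use only the following properties of $\sigma$.
\begin{enumerate}[label=(S\arabic*)]
\item $\mathsf h:=\E\sigma''(Z)\neq0$.
\item There is $\sigma_\infty\neq\bar\sigma(0)$ with $\int_{-T}^T(\sigma-\sigma_\infty)=O(\sqrt T)$.
\item There are a sequence $\delta\asymp n^{\beta-3/2}$, a number $\epsilon_0\ge0$, and a function $0\le V_0\le\|\sigma\|_\infty^2$ that is continuous on an open set $\mathcal O$ of full measure, such that
\[
\limsup_n\sup_{t\in\mathcal K}|V(\delta t)-V_0(t)|\le\epsilon_0\quad\text{for every compact }\mathcal K\subset\mathcal O .
\]
Moreover $\Var Y_0(u)$ and $\Cov(X_0(u),Y_0(u))$ both exceed $C_0\epsilon_0$. Here $C_0$ is the constant in \eqref{eq:final}, which depends only on an upper bound for $\|\sigma\|_\infty$.
\end{enumerate}

\paragraph{Case (i)}
Properties (S1) and (S2) hold with $\sigma_\infty=(\sigma_++\sigma_-)/2$. For (S3), take $\delta$ constant, $V_0(t)=V(\delta t)$ and $\epsilon_0=0$.

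The function $V$ is real analytic with bounded derivatives of each order. It is positive at $0$ and tends to $0$ at infinity. Its even part is therefore $V(0)+\upsilon t^{2j}+O(t^{2j+2})$ for some $j\ge1$ and $\upsilon\neq0$. By the symmetry of $W$ and $u'$, only the even part enters $X_0$ and $Y_0$. Up to additive constants and $L^2$ errors of order $\delta^{2j+2}$,
\[
Y_0(u)=\upsilon\,\delta^{2j}\,\E[W^{2j}]\,u^{2j},\qquad X_0(u)=V(0)\,\upsilon\,\delta^{2j}\,\E[W^{2j}]\,u^{2j}.
\]
So the variance and the covariance are positive for small $\delta$.

For $\sigma(t)=\tanh(t+1)$, note that $\tanh$ and $-\tanh''$ are odd and positive on $(0,\infty)$. Hence $\E\sigma(Z)>0=\sigma_\infty$ and $\mathsf h<0$.

\paragraph{Case (ii)}
Let $R\geq 4$, and let $V_0=1/2$ on $\bigcup_{j\in\mathbb Z}\{R^{2j-1}<|t|<R^{2j}\}$ and $V_0=0$ elsewhere. As $R\to\infty$, this function tends to $\frac12\mathbf 1\{|t|<1\}$ almost everywhere. For that limit, $X_0$ and $Y_0$ are strictly decreasing in $|u|$, so the variance and the covariance are positive. Fix $R$ so large that they remain positive.

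Let $A:\R\to[0,1]$ be even and smooth, with bounded derivatives of all orders. We require that $A=1$ on $[0,R^{2j_0}]$ and that, for $j\ge j_0$,
\[
A=0\ \text{ on }[R^{2j}+1,R^{2j+1}-1],\qquad A=1\ \text{ on }[R^{2j+1},R^{2j+2}].
\]
Set $\sigma(t)=A(t)\cos(\Omega t)$, and let $\delta$ be the largest even power of $R$ not exceeding $n^{\beta-3/2}$.

For every $t$ we have $|\Var\cos(\Omega(t+Z))-\frac12|\le2e^{-\Omega^2}$. Since $\delta\to\infty$, (S3) holds with $\epsilon_0=2e^{-\Omega^2}$ once $\Omega$ is large. Then take $j_0$ so large that $\bar\sigma(0)$ and $\mathsf h$ have the signs of their limits $e^{-\Omega^2/2}$ and $-\Omega^2e^{-\Omega^2/2}$. Integration by parts gives $\int_{-T}^T\sigma=O(\log T)$. So (S1) and (S2) hold with $\sigma_\infty=0$.

\medskip
In both cases we define $\eta\asymp n^r$ by
\[
\delta=\frac{\rho|\mathsf h|\,\eta\theta}{k\sqrt n}.
\]
The constants $\rho,\psi,\varsigma\in(0,1/2)$ are chosen at the end.

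\subsection{The trained first layer}

Let $g_i=\operatorname{sign}(\mathsf h)\sqrt{\Tr\Sigma}\,f_{i1}$, which is standard normal, and let $\varsigma'=\varsigma\sqrt{n/m}/(\rho|\mathsf h|)$. We claim that
\begin{equation}\label{eq:layer}
\hat f_{i1}=f_{i1}+\delta\bar w_i\big(g_i+O_\prec(n^{-\tau})\big),\qquad
\sqrt\theta\hat f_{i2}=\sqrt\theta f_{i2}+\delta\bar w_i\big(\varsigma'G_i+O_\prec(n^{-\tau})\big),
\end{equation}
where $G_i$ is independent of $\bar w$, $G_i\prec1$ and $\E G_i^2\le\|\sigma'\|_\infty^2$.

Condition on $F$. The components $\pm1$ contribute nothing to $\E q_i$, because the sign of $c$ is independent of $x$. Gaussian integration by parts on component $0$ gives
\[
\E[q_i\mid F]=\rho\,\E[\sigma''(t_iZ)]\,\Sigma_0f_i,\qquad t_i^2=f_i^T\Sigma_0f_i=1+O_\prec(n^{-\tau}).
\]
The fluctuation of $q_{i1}$ is $O_\prec(\sqrt{\theta/n})$, and so is $p_{i1}$ by \eqref{eq:crude}. Both are smaller than $\theta/\sqrt n$ by the factor $\theta^{-1/2}$. This proves the first formula.

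Component $0$ contributes $O_\prec(n^{-1/2})$ to $q_{i2}$. The other two contribute $\varsigma\sqrt{\theta/m}\,G_i$, where
\[
G_i=(m\theta)^{-1/2}\sum_\mu\tilde c_\mu\sigma'(f_i^T\tilde x_\mu)\tilde x_{\mu2}.
\]
It remains to bound
\[
p_{i2}=\frac1k\sum_j\bar w_j\cdot\frac1m\sum_\mu\sigma(f_j^T\tilde x_\mu)\sigma'(f_i^T\tilde x_\mu)\tilde x_{\mu2}.
\]
By integration by parts, the inner average has conditional mean $O(\theta|f_{j2}|+\theta|f_{i2}|)$. Its fluctuation is $O_\prec(\sqrt{\theta/n})$, so it is $O_\prec(\theta/\sqrt n)$. It is independent of $\bar w$, and hence $p_{i2}\prec\theta/n\le n^{-\tau}\sqrt{\theta/m}$. This proves \eqref{eq:layer}.

\subsection{Decomposition of the features}

Let $P$ project off $e_1,e_2$, and let $P'$ project off $e_1,e_2,v$. For a fresh sample put
\[
z=P'x,\qquad \omega^+=(c,x-z),\qquad a_i=\hat f_{i1}x_1+\hat f_{i2}x_2 .
\]
Then $\omega^+$ determines $\omega$ and $a$. Given the first stage, $z$ is standard Gaussian on the range of $P'$ and independent of $\omega^+$. By \eqref{eq:crude}, $\|P(\hat f_i-f_i)\|\prec\eta/n$. The projection $P-P'$ has rank one and is independent of $F$. Hence
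\begin{equation}\label{eq:pre}
\hat f_i^Tx=a_i+f_i^Tz+O_\prec(n^{-\tau}).
\end{equation}
Define
\[
\zeta=k^{-1/2}\big(\sigma(a+Fz)-\E_z\sigma(a+Fz)\big),\qquad \mathsf C(a)=\Cov(\zeta\mid\omega^+).
\]
Since $k\le n$, we have $\|F\|\le3$ w.o.p. So $\zeta$ is $Ck^{-1/2}$-Lipschitz in $z$, and (T1) gives
\begin{equation}\label{eq:C}
\|\mathsf C(a)\|\le\frac Ck,\qquad k\mathsf C_{ii}(a)=V(a_i)+O_\prec(n^{-\tau}),\qquad k|\mathsf C_{ij}(a)|\le C|f_i^TP'f_j| .
\end{equation}
Here and below in this appendix, $C$ depends only on $\sigma$.

We next show that the mean $k^{-1/2}\E_z\sigma(a+Fz)$ lies near a small subspace. It is $C$-Lipschitz in $a$ for the sup norm. Let $\kappa=x_1/\sqrt\theta$ if $c=0$ and $\kappa=x_2/\sqrt\theta$ otherwise.

If $c\neq0$, then $a$ is linear in $(x_1,\kappa)$ with coefficients $O_\prec(\delta)$. Round $(x_1,\kappa)$ to a grid of mesh $n^{-\tau}/\delta$ in $[-\log n,\log n]^2$. If $c=0$, then $\hat f_{i2}x_2\prec\delta/\sqrt\theta\le n^{-\tau}$, and we drop this term. The rest of $a$ is linear in $\kappa$ with coefficients $O_\prec(\delta\sqrt\theta)$. Round $\kappa$ to a grid of mesh $n^{-\tau}/(\delta\sqrt\theta)$ in $[-\log n,\log n]$.

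Both $\delta^2\asymp n^{2\beta-3}$ and $\delta\sqrt\theta\asymp n^{r+3s/2-3/2}$ have exponent below $1$. For small $\tau$ the two grids therefore have at most $n^{1-\tau}$ points in total. Let $\mathcal W$ be the span of the means at the grid points. It depends only on the first stage. With \eqref{eq:pre},
\begin{equation}\label{eq:decomp}
\varphi=M+\zeta+\mathcal E,\qquad M\in\mathcal W,\qquad\dim\mathcal W\le n^{1-\tau},\qquad\E\|\mathcal E\|^2\le n^{-\tau}.
\end{equation}

The labels are functions of $\omega$, so the errors of the surrogate depend only on the law of $(\omega,\hat\varphi)$. Given $\omega$, let $(\hat M,\hat\zeta,\hat{\mathcal E})$ be jointly Gaussian with the conditional mean and covariance of $(M,\zeta,\mathcal E)$. Its sum has the conditional law of $\hat\varphi$. Thus \eqref{eq:decomp} also holds for the surrogate, with
\[
\hat\zeta\mid\omega\sim\Normal\big(0,\E[\mathsf C(a)\mid\omega]\big).
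\]
The norm $\|\hat\varphi\|$ is $C$-sub-Gaussian, because $\hat\varphi$ is conditionally Gaussian and $\E[\|\hat\varphi\|^2\mid\omega]\le C$.

\subsection{Both models learn the class indicator}

Let $\tau_1>0$ be small compared with the exponents $\tau$ above. For $T\in\{n^{-\tau_1},n^{\tau_1}\}$ put
\[
I_T=\{i:\delta\sqrt\theta|\bar w_i|\le T\},\qquad \Theta_T(x)=\frac1{|I_T|}\sum_{i\in I_T}\sigma(\hat f_i^Tx).
\]
W.o.p.\ $|I_T|\asymp kT/(\delta\sqrt\theta)\ge n^\tau$. So $\Theta_T=w^T\varphi$ with $\|w\|^2=k/|I_T|\le kn^{-\tau}$. By \eqref{eq:pre} and \eqref{eq:C}, $\Theta_T$ is within $n^{-\tau}$ in $L^2$ of the average of $\bar\sigma(a_i)$ over $I_T$. For $i\in I_T$, \eqref{eq:layer} gives
\[
a_i=\mathbf 1\{c=0\}\,\delta\sqrt\theta\,\bar w_ig_i\kappa+O_\prec(n^{-\tau}).
\]
Hence $\Theta_T$ is polynomially close to $\bar\sigma(0)$, unless $c=0$ and $T=n^{\tau_1}$.

In that remaining case, condition on $I_T$. The variables $\delta\sqrt\theta\bar w_i$, $i\in I_T$, are i.i.d.\ with density $(1+O(n^{-\tau}))/2T$ on $[-T,T]$, and they are independent of the $g_i$. Property (S2) also holds for $\bar\sigma$, so
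\[
\frac1{2T}\int_{-T}^T\bar\sigma(tg_i\kappa)\,dt=\sigma_\infty+O\big(\min\{1,|Tg_i\kappa|^{-1/2}\}\big).
\]
The average over $I_T$ has variance at most $C/|I_T|$ given $\kappa$. Thus $\Theta_T$ is polynomially close to $\sigma_\infty$ in $L^2$.

It follows that $(\Theta_{n^{\tau_1}}-\Theta_{n^{-\tau_1}})/(\sigma_\infty-\bar\sigma(0))$ approximates $\mathbf 1\{c=0\}$. For these labels, the quantity $\mathcal A$ of Lemma~\ref{lem:loo} satisfies $\E\mathcal A\le n^{-\tau}$. It has the same value in both models, since the conditional moments agree. By Lemma~\ref{lem:loo}, all four errors for these labels tend to zero in $L^1$.

With the features fixed, $\sqrt\T$ and $\sqrt\G$ are seminorms of the label function. Therefore
\begin{equation}\label{eq:noise}
\T=\varsigma^2\T^\circ+o_{L^1}(1),\qquad \G=\varsigma^2\G^\circ+o_{L^1}(1),
\end{equation}
and likewise for the surrogate. Here $\circ$ marks the errors obtained with the same first layer and the second-stage labels $y=c$. We check next that these are bounded in $L^2$, as \eqref{eq:noise} requires.

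\subsection{Fitting the noise}

Let $\iota_\mu=|c_\mu|$. In both models the signs of the $c_\mu$ are independent of the features and of $\iota$. By \eqref{eq:loo},
\begin{equation}\label{eq:functionals}
2\E\T^\circ=\E\frac1m\sum_\mu\iota_\mu\Gamma_{\mu\mu},\qquad
2\E\G^\circ=1-\rho+\E\frac1{m+1}\sum_{\mu\ne\nu}\iota_\nu\frac{\Gamma_{\mu\nu}^2}{\Gamma_{\mu\mu}^2}.
\end{equation}
The fourth moment of a leave-one-out residual is at most $3\E\Gamma_{\mu\mu}^{-4}$, which is bounded. By Jensen's inequality, $\G^\circ$ is bounded in $L^2$ in both models. Also $\T^\circ\le1/2$. So all the errors in \eqref{eq:noise} are uniformly integrable, and the last sentence of the theorem follows from the two inequalities.

We may replace the features by $\zeta_\mu$, or by $\hat\zeta_\mu$, in \eqref{eq:functionals}. Removing the vectors $M_\mu$ changes $\Gamma$ by a matrix of rank at most $2\dim\mathcal W$ and norm at most $1$. To remove the vectors $\mathcal E_\mu$, use that $\Phi\mapsto(I+\Phi\Phi^T/\Lambda)^{-1}$ is $\Lambda^{-1/2}$-Lipschitz in the Frobenius norm. By \eqref{eq:decomp}, the total change of $\Gamma$ has expected squared Frobenius norm at most $mn^{-\tau}$. The rows of $\Gamma$ have norm at most $1$, and $\Gamma_{\mu\mu}^{-1}\prec1$ before and after the change. Both functionals therefore change by $o(1)$.

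From now on $K$ is the Gram matrix of the $\zeta_\mu$ or of the $\hat\zeta_\mu$. By (T2), $\|K\|\le C$ w.o.p. Write $K=D+N$, where $D$ is diagonal and $N$ has zero diagonal. For large $\Lambda$, in spectral norm,
\begin{align*}
\Gamma&=I-K/\Lambda+K^2/\Lambda^2+O(\Lambda^{-3}),\\
\diag(\Gamma)^{-1}\Gamma-I&=-N/\Lambda+\big(ND+N^2-\diag(N^2)\big)/\Lambda^2+O(\Lambda^{-3}),
\end{align*}
with constants that depend only on $\sigma$. The two sums in \eqref{eq:functionals} become
\begin{gather*}
\frac1m\sum_\mu\iota_\mu\Big(1-\frac{D_{\mu\mu}}\Lambda+\frac{D_{\mu\mu}^2+(N^2)_{\mu\mu}}{\Lambda^2}\Big)+O(\Lambda^{-3}),\\
\frac1{m+1}\sum_{\mu\neq\nu}\iota_\nu\Big(\frac{N_{\mu\nu}^2}{\Lambda^2}-\frac{2N_{\mu\nu}^2D_{\nu\nu}+2N_{\mu\nu}(N^2)_{\mu\nu}}{\Lambda^3}\Big)+O(\Lambda^{-4}).
\end{gather*}
A term that is quadratic in each of its samples has the same expectation in both models. Only $D_{\mu\mu}^2$ and $N_{\mu\nu}^2D_{\nu\nu}$ are not of this form.

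Let $\bar{\mathsf C}=\E_x\mathsf C(a)$, and put
\[
Y=\Tr\mathsf C(a),\qquad X=m\Tr\big(\bar{\mathsf C}\,\mathsf C(a)\big).
\]
The two exceptional terms contribute $\E[\iota\|\zeta\|^4]$ and $\E[\iota\|\zeta\|^2\,m\zeta^T\bar{\mathsf C}\zeta]$. By the Poincar\'e inequality, $\|\zeta\|^2$ and $m\zeta^T\bar{\mathsf C}\zeta$ are within $Ck^{-1/2}$ of $Y$ and $X$ in $L^2$. For $\hat\zeta$ they are within $Ck^{-1/2}$ of $\E[Y\mid\omega]$ and $\E[X\mid\omega]$. Hence
\begin{align}
2\E[\T^\circ-\T^\circ_\CG]&=\frac{1-\rho}{\Lambda^2}\,\E\big[\Var(Y\mid\omega)\bigm|c\ne0\big]+O(\Lambda^{-3})+o(1),\label{eq:gapT}\\
\E[\G^\circ_\CG-\G^\circ]&=\frac{1-\rho}{\Lambda^3}\,\E\big[\Cov(X,Y\mid\omega)\bigm|c\ne0\big]+O(\Lambda^{-4})+o(1).\label{eq:gapG}
\end{align}

\subsection{The leading coefficients are positive}

Condition on $c\neq0$. We have $\E[yx]=0$, so $v_1\prec\sqrt{\theta/n}$. On the other hand, $Pv$ is Gaussian given the labels, and $\|Pv\|$ is bounded below w.o.p. So $\|e_1-P_ce_1\|\prec n^{-\tau}$, and this difference is orthogonal to $e_2$. Hence $x_1=u+O_\prec(n^{-\tau})$, where $u=e_1^TP_cx/\|P_ce_1\|$ is standard normal and independent of $\omega$ and of the first stage. By \eqref{eq:layer},
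\[
a_i/\delta=W_iu+\varsigma'\bar w_iG_i\kappa+O_\prec(n^{-\tau}),\qquad W_i=\bar w_ig_i .
\]
The $W_i$ are i.i.d.\ copies of $W$, the variable $W_iu$ has a density, and the middle term has $L^1$ norm at most $C\varsigma'$. Let $\varsigma_0=\lim_n\varsigma'$. By (S3),
\[
\limsup_n\E|V(a_i)-V_0(W_iu)|\le\epsilon_0+\epsilon_1(\varsigma_0),
\]
where $\epsilon_1(\varsigma_0)\to0$ as $\varsigma_0\to0$.

By \eqref{eq:C}, $Y=k^{-1}\sum_iV(a_i)+o(1)$. Since $m=k$, the off-diagonal entries contribute at most $Ck^{-1}\sum_{i\ne j}(f_i^TP'f_j)^2$ to $X$, which has mean at most $C\psi$. The diagonal entries contribute
\[
\frac1k\sum_iV(a_i)\,\E_x[V(a_i)\mid c\neq0]+O(\rho)+o(1).
\]
The law of large numbers over $i$ now compares $Y$ with $Y_0(u)$ and $X$ with $X_0(u)$ in $L^1$. The variables $Y$, $Y_0$ and $X_0$ are bounded in terms of $\|\sigma\|_\infty$. So the expectations on the right of \eqref{eq:gapT} and \eqref{eq:gapG} differ from $\Var Y_0(u)$ and $\Cov(X_0(u),Y_0(u))$ by at most
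\begin{equation}\label{eq:final}
C_0\big(\epsilon_0+\epsilon_1(\varsigma_0)\big)+C(\rho+\psi)+o(1),
\end{equation}
where $C_0$ depends only on an upper bound for $\|\sigma\|_\infty$.

Choose $\rho$ and $\psi$ small, and then $\varsigma$ so small that $\varsigma_0=\varsigma/(\rho|\mathsf h|\sqrt\psi)$ is small. By (S3), both expectations are then bounded below by a positive constant. For large $\Lambda$, \eqref{eq:noise}, \eqref{eq:gapT} and \eqref{eq:gapG} give the theorem. \qed

\section{Proof of Theorem~\ref{thm:hermite}}\label{app:hermite}

In this appendix, constants may depend on $s$, $\Lambda$ and the ratios in (A.1), but not on $l$ or $\varsigma$. Only $n_0$ depends on $\varsigma$.

\subsection{Preliminaries}

\paragraph{Hermite coefficients}
We have $b^2\in[1/2,1]$. The identity $\tanh t=\int_0^\infty\sin(ut)/\sinh(\pi u/2)\,du$ gives, for odd $j$,
\[
|h_j|=\int_0^\infty\frac{(bu)^je^{-(bu)^2/2}}{\sinh(\pi u/2)}\,du .
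\]
Restrict the integral to $\sqrt j\le bu\le\sqrt j+1$ and use Stirling's formula. This gives
\begin{equation}\label{eq:coef}
h_j^2/j!\ge e^{-C\sqrt j}\qquad(j\text{ odd}),
\end{equation}
uniformly in $b^2\in[1/2,1]$. The even coefficients vanish. Also $\sum_jjh_j^2/j!=b^2\E\sigma'(bZ)^2\le1$, so
\begin{equation}\label{eq:tail}
\E\big(\sigma_l(bZ)-\tanh(bZ)\big)^2=(h_l^*)^2\le1/l .
\end{equation}

\paragraph{The first layer}
Let $P$ project off $e_1$, and put $\kappa=x_1/\sqrt\theta$, $z=Px$ and $B_i=\sqrt\theta\hat f_{i1}$. Then $\hat f_i^Tx=B_i\kappa+\hat f_i^Tz$. By \eqref{eq:crude}, $\|P(\hat f_i-f_i)\|\prec n^{-s}$. Hence
\begin{equation}\label{eq:gram}
\Xi_{ij}:=\hat f_i^TP\hat f_j=b^2\mathbf 1\{i=j\}+O_\prec(n^{-\tau}).
\end{equation}
Concentration of $q_{i1}$ given $F$, together with \eqref{eq:crude} for $p_{i1}$, gives
\[
B_i=\sqrt\theta f_{i1}+\frac nk\,\bar w_i\,\E_{\kappa,Z}\big[\kappa\tanh(\kappa)\,\sigma'(\sqrt\theta f_{i1}\kappa+bZ)\big]+O_\prec(n^{-1/2}).
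\]
The expectation is a strictly positive continuous function of $(\sqrt\theta f_{i1},b)$. The variance of $\sqrt\theta f_{i1}$ converges, $b$ converges to some $b_\infty$, and $\bar w_i$ is an independent standard normal. So the empirical law of the $B_i$ converges weakly, in probability, to a law with a strictly positive density. This law does not depend on $\varsigma$.

\subsection{The network}

Let $\bar\sigma(t)=\E\tanh(t+b_\infty Z)$. Fix $t\in\R$ and $\epsilon>0$, and average the neurons with $|B_i-t|<\epsilon$. They form a positive fraction of all neurons, so this average is $w^T\varphi$ with $\|w\|=O(1)$. By \eqref{eq:gram} and (T1), it is within $C\epsilon+o(1)$ of $\bar\sigma(t\kappa)$ in $L^2$.

The closed span in $L^2$ of the functions $\bar\sigma(t\kappa)$ contains their $t$-derivatives at $0$. By \eqref{eq:coef} these include a nonzero multiple of every odd power of $\kappa$. So the span contains $\tanh\kappa$. The quantity $\mathcal A$ of Lemma~\ref{lem:loo} is bounded, and it therefore tends to $\varsigma^2$ in $L^1$. Since $\|\varphi\|\le1$, that lemma proves (i).

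\subsection{Small degrees}

Given $\kappa$, the mean of any predictor $w^T\varphi^{(l)}$ is a polynomial in $\kappa$ of degree less than $l$. By Jensen's inequality and \eqref{eq:coef} with $b=1$,
\begin{equation}\label{eq:bias}
2\G_l\ge\varsigma^2+e^{-C\sqrt l}.
\end{equation}

\subsection{Large degrees}

We show that there are $c_0,l_0$ such that $\G_l\ge\varsigma^2e^{c_0l}$ with probability at least $0.9$, for all $l\ge l_0$ and $n\ge n_0$. Condition on a typical first stage. This costs probability $o(1)$ and does not involve $l$. Let $\Phi$ be the $m\times k$ matrix of Hermite features and $H=\Phi(\Phi^T\Phi+\Lambda I)^{-1}\Phi^T$.

\paragraph{Step 1: the fit has linearly many degrees of freedom}
We claim that, for some $c_1>0$ and all large $l$ and $n$,
\begin{equation}\label{eq:dof}
\Tr H\ge3c_1m\quad\text{with probability at least }0.98 .
\end{equation}
Let $\varphi^\circ=k^{-1/2}\tanh(B\kappa+Fz)$. It is $Ck^{-1/2}$-Lipschitz in $z$, so its covariance given $\kappa$ has norm at most $C/k$. A positive fraction of the $B_i$ lie in $[-1,1]$. So for $|\kappa|\le1$ this covariance has trace at least $16c_2^2$, for some $c_2>0$.

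Let $\epsilon$ be small, and let $E$ be a fixed subspace of dimension at most $2\epsilon k$. For $|\kappa|\le1$,
\[
\E_z\dist(\varphi^\circ,E)^2\ge16c_2^2-C\epsilon\ge9c_2^2 .
\]
By (T1), $\dist(\varphi^\circ,E)\ge2c_2$ except with probability $e^{-c_3k}$, where $c_3>0$ does not depend on $\epsilon$. Put $m'=\lfloor\epsilon k\rfloor$, and fix $\epsilon$ so small that $m'\le m$ and $\binom k{m'}\le e^{c_3k/2}$.

For $\mu\le m'$, let $E$ be spanned by the Hermite features of the other samples $\nu\le m'$ and by any $m'$ coordinate vectors. By a union bound, w.o.p.\ $\dist(\varphi^\circ_\mu,E)\ge2c_2$ for every such $E$ and every $\mu\le m'$ with $|\kappa_\mu|\le1$.

Call the entry $(\mu,i)$ \emph{bad} if $\sqrt k|\varphi^{(l)}_{\mu i}-\varphi^\circ_{\mu i}|>c_2$. The preactivations have uniformly bounded densities by \eqref{eq:gram}, and their law averaged over $i$ is tight. By \eqref{eq:tail}, the expected fraction of bad entries therefore tends to zero as $\min(l,n)\to\infty$. By Markov's inequality, for large $l$ and $n$ and with probability at least $0.99$, at most $m'/10$ of the first $m'$ samples have more than $m'$ bad entries.

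Since $\mathbb P(|\kappa|\le1)>0.68$, with probability at least $0.98$ there are at least $m'/2$ samples $\mu\le m'$ that have $|\kappa_\mu|\le1$ and at most $m'$ bad entries. For such $\mu$, include the bad coordinates in $E$. The remaining coordinates of $\varphi_\mu^{(l)}-\varphi_\mu^\circ$ have total norm at most $c_2$. So $\varphi_\mu^{(l)}$ is at distance at least $c_2$ from the span of the other $m'-1$ feature vectors.

By the Sherman--Morrison formula, the hat matrix of the first $m'$ samples has diagonal entry at least $c_2^2/(\Lambda+c_2^2)$ at $\mu$. Adding samples increases $\Phi^T\Phi$ and hence $\Tr H$. This proves \eqref{eq:dof}.

\paragraph{Step 2: typical entries are subexponential}
Choose $R$ so large that, with probability $1-o(1)$, the sets
\[
I=\{i:1/R\le|B_i|\le R\},\qquad J=\{\mu:|\kappa_\mu|\le R\}
\]
each omit at most $c_1m/2$ indices. Let
\[
M_l=1+\max_{i\in I}\sup_{|\kappa|\le R}\E_z\,\sigma_l(B_i\kappa+\hat f_i^Tz)^2 .
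\]
Fix $q>1$ with conjugate exponent $q'$. For $|a|\le R^2$ and large $n$, \eqref{eq:gram} shows that the density of $\Normal(a,\Xi_{ii})$ with respect to $\Normal(0,b^2)$ is bounded in $L^{q'}$. Since $\E\sigma_l(bZ)^2\le1$, H\"older's inequality and (T4) give
\begin{equation}\label{eq:Ml}
M_l\le C_q(2q-1)^l .
\end{equation}

\paragraph{Step 3: the weights on $I$ are not small}
Let $\Pi$ be the orthogonal projection in $\R^m$ onto the vectors that are supported on $J$ and orthogonal to the columns $i\notin I$ of $\Phi$. Its kernel has dimension at most $c_1m$, and $0\preceq H\preceq I_m$. So \eqref{eq:dof} gives $\Tr(\Pi H)\ge2c_1m$.

The sign vector $\mathbf c=(c_\mu)_{\mu\le m}$ is independent of $\Phi$ and of the $\kappa_\mu$. We have $\Phi\hat w=Hy$ with $y_\mu=\tanh\kappa_\mu+\varsigma c_\mu$. Over the signs, $\mathbf c^T\Pi Hy$ has mean $\varsigma\Tr(\Pi H)$ and variance at most $Cm$. So, except with additional probability $C/(\varsigma^2m)$,
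\[
\varsigma c_1m\le\mathbf c^T\Pi\Phi\hat w\le\|\Phi_I^T\Pi\mathbf c\|\,\|\hat w_I\| ,
\]
where the subscript $I$ selects columns or coordinates. Moreover
\[
\E\|\Phi_I^T\Pi\mathbf c\|^2\le\E\sum_{\mu\in J,\,i\in I}\Phi_{\mu i}^2\le mM_l .
\]
By Markov's inequality, with overall probability at least $0.9$,
\begin{equation}\label{eq:weights}
\|\hat w_I\|^2\ge\frac{\varsigma^2c_1^2m}{100M_l}.
\end{equation}

\paragraph{Step 4: these weights are exponentially costly}
Let $d\in\{l-2,l-1\}$ be the degree of $\sigma_l$. Expand $\sigma_l(B_i\kappa+\hat f_i^Tz)$ in Hermite polynomials of $(\kappa,z)$. Its components of degree $j$ in $z$ and degree $d-j$ in $\kappa$ come only from the leading term of $\sigma_l$. By the orthogonality of Hermite polynomials, their Gram matrix has entries
\[
\frac{h_d^2}{d!\,b^{2d}}\binom dj(B_iB_{i'})^{d-j}\,\Xi_{ii'}^{\,j}.
\]
For $j\ge1$ these components are orthogonal to the label and to the added noise $g$.

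By \eqref{eq:gram} and Gershgorin's theorem, applied to the correlation matrix, there is a constant $j_0\ge1$ such that
\[
(\Xi_{ii'}^{\,j})_{i,i'}\succeq\tfrac12\diag(\Xi_{ii}^{\,j})\qquad\text{for all }j\ge j_0 .
\]
Therefore
\[
2\G_l\ge\frac{h_d^2}{2k\,d!\,b^{2d}}\sum_{i\in I}\hat w_i^2\sum_{j=j_0}^d\binom djB_i^{2(d-j)}\Xi_{ii}^{\,j}.
\]
The inner sum is $(B_i^2+\Xi_{ii})^d$ times the probability that a binomial variable with $d$ trials and success probability $\Xi_{ii}/(B_i^2+\Xi_{ii})$ is at least $j_0$. For $i\in I$ the success probability is bounded below, so this probability exceeds $1/2$ for large $d$. For large $n$ we also have $B_i^2+\Xi_{ii}\ge b^2(1+1/(2R^2))$. Combining this with \eqref{eq:coef}, \eqref{eq:Ml} and \eqref{eq:weights} gives
\[
\G_l\ge\frac{\varsigma^2}{C_q}\,e^{-C\sqrt l}\left(\frac{1+1/(2R^2)}{2q-1}\right)^l .
\]
Take $q=1+1/(8R^2)$. The base of the last factor then exceeds $1$, so $\G_l\ge\varsigma^2e^{c_0l}$ for some $c_0>0$ and all $l\ge l_0$.

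\subsection{Conclusion}

For $l<l_0$, \eqref{eq:bias} gives $\G_l\ge c_0\varsigma^2e^{c_0l}$ after decreasing $c_0$. With \eqref{eq:bias} and the previous subsection, this proves the first inequality in (ii).

If $l\ge2c_0^{-1}\log(1/\varsigma)$, then $\varsigma^2e^{c_0l}\ge1$. Otherwise $e^{-C\sqrt l}\ge e^{-C'\sqrt{\log(1/\varsigma)}}$. This proves the second inequality.

Finally, by (i) and Markov's inequality, $\G\le6(1+1/\Lambda)^2\varsigma^2$ with probability at least $0.9$ for large $n$. As $\varsigma\to0$, this is of smaller order than the bound in (ii). So for small $\varsigma$ and any sequence $l_n$, the difference $\G_{l_n}-\G$ exceeds a positive constant with probability at least $0.8$ for all large $n$. \qed

\end{document}
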